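# Consistent Multi-Label Classification When the Noise Rates Arrive after Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Label noise rates are often estimated or revised only after a model has been fitted. For Hamming loss this causes no difficulty: one trains on the noisy labels and corrects the outputs later. The known low-dimensional consistent algorithms for the multi-label $F_1$-measure instead place the rates inside the training loss. We ask how many outputs a convex surrogate needs if the correction is to be deferred. With $s$ tags under independent flipping noise (IFN), consistency requires exactly $2^s-1$ outputs, although $s^2+1$ suffice when the rates are known in advance. We then determine the cost of allowing regret $\epsilon$, including the constant in the exponent. If all flip rates are at most $c<1/2$, the optimal number of outputs is $(s/k)^{(1+o(1))k}$, where $k=\ln(1/\epsilon)/\ln((2-3c)/c)$, whenever $1\ll k\ll s$. The upper bound is attained by a new *Deferred F-measure Plug-in* (DFP) algorithm, and the lower bound holds for all convex surrogates and all decoders. Under similar-tag switching noise, by contrast, switches can be corrected afterwards at no cost.

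## 1 Introduction

Zhang and Agarwal [20] give three consistent algorithms for multi-label classification under class-conditional noise (CCN). Their NCPLUG algorithm, for Hamming loss, uses the noise rates only in its final prediction step. Their NCEFP and NCOC algorithms, which cover the $F_1$-measure, use the inverse noise matrix to define the training loss. The difference matters because rates are commonly estimated from a model already trained on the noisy labels [14, 20]. With NCPLUG, that model serves for every later estimate of the rates. With the other two algorithms, each new estimate calls for new training.

Is there an analogue of NCPLUG for the $F_1$-measure? One can always learn the whole noisy label distribution and invert the noise afterwards, but this takes $2^s-1$ outputs for $s$ tags. In this paper, we determine how far that number can be reduced.

| Loss | Noise model | Regret | Number of outputs |
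|---|---|---|---|
| $F_1$ | STSN, $K$ groups, no singletons | $0$ | at most $sK+1$ |
| $F_1$ | STSN, $s_1\ge2$ singleton groups | $0$ | between $2^{s_1-1}$ and $2^{s_1}(sK+1)$ |
| Degree $g$ | IFN | $0$ | between $2^g-1$ and $\sum_{i=1}^g\binom si$ |
| $F_1$ | IFN | $0$ | exactly $2^s-1$ |
| $F_1$ | IFN | $\epsilon$ | $(s/k_\epsilon)^{(1+o(1))k_\epsilon}$, with $k_\epsilon=\frac{\ln(1/\epsilon)}{\ln(1/\kappa)}$ |

Table 1: Outputs needed when the rates arrive after training. The constant $\kappa$ is defined in Eq. (1). The hypotheses are in Sections 5 and 6.

We make three contributions (see also Table 1):

**1. Algorithms and regret transfer bounds.** The DFP algorithm of order $k$ learns $O(s^{k+1})$ statistics with a surrogate that does not involve the noise. Once the flip rates are supplied, it predicts with asymptotic regret at most $4\kappa^k$. If all rates are at most $0.1$, then $\kappa=1/17$. Under pure switching noise, we obtain consistency with a transfer constant independent of the number of tags.

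**2. A matching lower bound.** Our main result is that no convex surrogate improves on the exponent of DFP. In particular, $\mathrm{poly}(s,1/\epsilon)$ outputs do not suffice.

**3. Exact consistency.** With known noise, a loss of low rank needs few outputs. With deferred correction, the governing quantity is its polynomial degree in the tags. The $F_1$-measure has low rank and full degree.

**Related work.** The closest lines of research are the following.

• **Surrogates for the $F_1$-measure.** Without noise, $s^2+1$ statistics suffice [4, 5, 22], and Zhang [19] recently showed that convex calibrated surrogates need $\Theta(s^2)$ outputs. The upper bound extends to every known invertible noise matrix [20]. Unbiased multi-label losses for known missing-label rates are studied in [17]. None of these works considers one surrogate serving a family of noise matrices.

• **Correction after training.** Such corrections are known for binary problems [10], for multiclass problems [21], and for tag-wise losses with missing labels [18]. Treating each label vector as a class in [21] gives $2^s-1$ outputs. We know of no earlier work that lowers this number for the $F_1$-measure, and of no lower bound beyond the noiseless $\Omega(s^2)$.

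• **Dimension lower bounds.** We start from the observation of [6, 16] that a convex surrogate has a common minimizer along an affine subspace of distributions. Gopalan et al. [7] relate linear statistics that serve a family of losses to approximate rank. Our lower bounds also cover nonlinear convex surrogates, whose subspace varies with the distribution.

• **Techniques.** Bounded analytic functions are a standard tool for inverting bit noise in population recovery [3, 11, 15], where the rates are known and the resource is sample size. We use Babenko's weighting of Taylor series [1] and a block version of the leverage-reducing reweighting of Cohen et al. [2]. Malykhin [9] uses moment inequalities to show that orthogonal systems resist low-dimensional approximation, an idea related to Step 4 of our main proof.

**Organization.** Section 2 defines the problem and Section 3 explains the main ideas. Section 4 gives the algorithms, Section 5 their guarantees, and Section 6 the lower bounds. Section 7 concludes. Proofs appear in the Appendix.

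**Notation.** We identify a label vector $\mathbf y\in\{0,1\}^s$ with a subset of $[s]=\{1,\dots,s\}$ and write $|\mathbf y|$ for its size. Functions and signed measures on labels are column vectors. For a signed measure $\mu$, its entrywise absolute value is $|\mu|$, and its *mass* is the sum of its entries. A point mass is written $\delta_{\mathbf y}$. For $a\in[0,1)$, let $B_a(\zeta)=(a-\zeta)/(1-a\zeta)$. This involution of the closed unit disc preserves the unit circle and exchanges $0$ and $a$.

## 2 Preliminaries and background

**Noisy labels.** Clean examples follow a distribution $D$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y\subseteq\{0,1\}^s$. A row-stochastic matrix $\mathbf C$ turns $\mathbf Y$ into $\widetilde{\mathbf Y}$, independently of the instance, giving a distribution $\widetilde D$. Thus a label distribution $p$ becomes $\mathbf C^\top p$, and $(\mathbf Cg)(\mathbf y)=\mathbf E[g(\widetilde{\mathbf Y})\mid\mathbf Y=\mathbf y]$.

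**Independent flipping noise (IFN).** Independently across tags, an inactive tag $j$ is turned on with probability $\alpha_j$, and an active one is turned off with probability $\beta_j$. The family $\mathrm{IFN}(\alpha,\beta)$ consists of all such matrices with $\alpha_j\le\alpha$ and $\beta_j\le\beta$. Throughout, $\alpha\ge0$, $\beta>0$ and $\alpha+\beta<1$. Put

$$R=\frac{1-\alpha}{1-\alpha-\beta},\qquad \kappa=\frac{R-1}{R+1}=\frac{\beta}{2-2\alpha-\beta}. \tag{1}$$

**Similar-tag switching noise (STSN) [20].** The tags are partitioned into $K$ groups, and a label contains at most one tag from each. The groups are corrupted independently. In a group $G$ with $|G|\ge2$, an active tag moves with probability $\sigma_G$ to a uniformly random other tag of $G$. In a singleton group, the tag flips with probability $\sigma_G$. For a fixed partition and $\sigma\in(0,1/2)$, the family $\mathrm{STSN}(\sigma)$ allows all $\sigma_G\le\sigma$.

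**Losses and regret.** A loss matrix $\mathbf L$ has one column $\boldsymbol\ell_{\widehat{\mathbf y}}$ per prediction. The loss $\mathbf L^{F_1}$ has entries $1-F(\mathbf y,\widehat{\mathbf y})$, where

$$F(\mathbf y,\widehat{\mathbf y})=\frac{2|\mathbf y\cap\widehat{\mathbf y}|}{|\mathbf y|+|\widehat{\mathbf y}|},\qquad F(\emptyset,\emptyset)=1 .$$

The regret of $\widehat{\mathbf y}$ under $p$ is $\langle p,\boldsymbol\ell_{\widehat{\mathbf y}}\rangle-\min_{\widehat{\mathbf y}'}\langle p,\boldsymbol\ell_{\widehat{\mathbf y}'}\rangle$. We write $\mathrm{regret}^{\mathbf L}_D[\mathbf h]$ and $\mathrm{regret}^\psi_{\widetilde D}[\mathbf f]$ for the excess target and surrogate risks relative to all measurable functions.

**Deferred correction.** A convex surrogate with $d$ outputs is a function $\psi:\mathcal Y\times\mathbb R^d\to\mathbb R_+$ that is convex in its second argument. Let $\Psi_q(\mathbf u)=\sum_{\mathbf y}q_{\mathbf y}\psi(\mathbf y,\mathbf u)$.

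For a family $\mathcal C$ of noise matrices, we call $\psi$ *$\epsilon$-calibrated for $(\mathbf L,\mathcal C)$* if each $\mathbf C\in\mathcal C$ has a decoder $\mathrm{pred}_{\mathbf C}:\mathbb R^d\to\mathcal Y$ with the following property. For every clean distribution $p$ and every sequence with $\Psi_{\mathbf C^\top p}(\mathbf u_t)\to\inf\Psi_{\mathbf C^\top p}$, the regret of $\mathrm{pred}_{\mathbf C}(\mathbf u_t)$ under $p$ has limit superior at most $\epsilon$.

Let $d_\epsilon(\mathbf L,\mathcal C)$ be the least number of outputs of such a surrogate. The decoder may depend on $\mathbf C$ arbitrarily, while the surrogate is shared. For $\epsilon=0$ and no noise, this is the usual notion of calibration [16].

**Learning linear statistics.** For $\mathbf A\in\{0,1\}^{r\times|\mathcal Y|}$, let

$$\psi(\mathbf y,\mathbf u)=\sum_{i=1}^r\ln\big(1+e^{-(2a_{i,\mathbf y}-1)u_i}\big). \tag{2}$$

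If $\widehat{\mathbf f}:\mathcal X\to\mathbb R^r$ is trained with this loss on noisy data, then $\widehat q_i(x)=1/(1+e^{-\widehat f_i(x)})$ estimates $\widetilde q_i(x)=\mathbf E[a_{i,\widetilde{\mathbf Y}}\mid x]$.

## 3 Key ideas and intuition

**Why the error decays geometrically.** The $F_1$-measure is a mixture of product functions, because

$$\frac{2y_j}{|\mathbf y|+l}=\int_0^1 2t^l\,y_j\prod_{i\ne j}t^{y_i}\,dt\qquad(l\ge1). \tag{3}$$

The unbiased estimate of $\prod_it^{y_i}$ treats every tag differently. The noisy count $|\widetilde{\mathbf y}|$ alone gives an unbiased estimate of a nearby product $\prod_iz_i^{y_i}$, where $z_i$ depends on the rates. We join each $z_i$ to $t$ by an analytic map of the unit disc into itself. A product of such maps is bounded by one however many tags there are, so its Taylor series converges at a rate independent of $s$. The term of order $m$ singles out at most $m$ tags.

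**Why this is optimal.** Arrange the tags in pairs, with one unknown tag of each pair liable to go missing. We build one noisy distribution compatible with every choice of these unreliable tags. Around it, perturbations that change the best prediction by about $\kappa^k$ have noisy images of degree at least $k$ in the unknown choices. There are about $(s/k)^k$ orthogonal perturbations of this kind, and a surrogate with far fewer outputs must overlook a combination of them.

## 4 Algorithms

### 4.1 $F_1$-measure under IFN: DFP algorithm

Assume $\alpha\le\beta$. This covers missing labels ($\alpha=0$) and a common bound on all rates ($\alpha=\beta$). Fix an order $k\ge1$.

**Training.** Use the surrogate (2) with the statistics

$$a_{(S,m),\mathbf y}=\mathbf 1(S\subseteq\mathbf y,\ |\mathbf y|=m),\qquad |S|\le k,\quad 0\le m\le s .$$

There are $r=(s+1)\sum_{i\le k}\binom si$ of them. For $k=1$ they span the same space as the usual $F_1$ statistics of [4]. Training uses no information about the noise.

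**Correction.** Given the rates, let $\bar y_i=(\widetilde y_i-\alpha_i)/(1-\alpha_i-\beta_i)$ be the unbiased estimate of $y_i$ [12]. For $t\in[0,1)$, define

$$\lambda=\alpha+\frac{1-\alpha}{1-t}-\frac\beta2,\qquad z_i=\frac{\lambda-1+\beta_i}{\lambda-\alpha_i},\qquad \varphi_i(\zeta)=B_t\Big(\frac{B_t(z_i)}{\kappa}B_\kappa(\zeta)\Big),$$

and let $H_{i,t}(\zeta)=1-(1-\varphi_i(\zeta))\,\bar y_i$. For a power series $f=\sum_mf_m\zeta^m$, put

$$\Lambda_k[f]=\sum_{m<k}\big(1-\kappa^{2(k-m)}\big)f_m\kappa^m .$$

Now define the following functions of $\widetilde{\mathbf y}$, where $j,l\in[s]$ and $\widehat{\mathbf y}\neq\emptyset$:

$$g_\emptyset=\Lambda_k\Big[\prod_iH_{i,0}\Big],\qquad g_{j,l}=\int_0^12t^l\,\bar y_j\,\Lambda_k\Big[\prod_{i\ne j}H_{i,t}\Big]dt,\qquad g_{\widehat{\mathbf y}}=\sum_{j\in\widehat{\mathbf y}}g_{j,|\widehat{\mathbf y}|}.$$

Eq. (6) in Appendix A expands these functions in the trained statistics, which gives vectors $\mathbf b_{\widehat{\mathbf y}}$ with $g_{\widehat{\mathbf y}}=-\mathbf A^\top\mathbf b_{\widehat{\mathbf y}}$. DFP predicts

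$$\widehat{\mathbf h}(x)\in\operatorname*{argmin}_{\widehat{\mathbf y}}\ \langle\mathbf b_{\widehat{\mathbf y}},\widehat{\mathbf q}(x)\rangle .$$

For each size $l$ the objective is additive over tags. As in [5], it suffices to take the best $l$ tags for each $l$ and compare the $s+1$ candidates.

### 4.2 $F_1$-measure under STSN

Suppose first that there are no singleton groups. Train (2) on the $sK+1$ statistics $a_{0,\mathbf y}=\mathbf 1(\mathbf y=\emptyset)$ and $a_{jm,\mathbf y}=y_j\mathbf 1(|\mathbf y|=m)$, $m\in[K]$, exactly as in the noiseless algorithm of [22]. Given the rates, put $\rho_G=1-\sigma_G|G|/(|G|-1)$. Keep $\widehat q_0$, replace $\widehat q_{jm}$ for $j\in G$ by

$$\frac1{\rho_G}\Big(\widehat q_{jm}-\frac{\sigma_G}{|G|-1}\sum_{i\in G}\widehat q_{im}\Big), \tag{4}$$

and decode as if there were no noise.

In general, let $U$ be the set of the $s_1$ tags in singleton groups. We then train on the products $\mathbf 1(\mathbf y\cap U=V)\,a_{i,\mathbf y\setminus U}$, where $V\subseteq U$ and $i$ ranges over the statistics above. Appendix B.2 gives the decoder.

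## 5 Regret transfer bounds and consistency

**Theorem 1 (Regret bound for DFP).** *Let $\alpha\le\beta$. For every $\mathbf C\in\mathrm{IFN}(\alpha,\beta)$, every $D$ and every $\widehat{\mathbf f}$, DFP of order $k$ satisfies*

$$\mathrm{regret}^{\mathbf L^{F_1}}_D[\widehat{\mathbf h}]\le4\kappa^k+\max_{\widehat{\mathbf y}}\|\mathbf b_{\widehat{\mathbf y}}\|_2\sqrt{2\,\mathrm{regret}^\psi_{\widetilde D}[\widehat{\mathbf f}]}\,.$$

*Hence $d_\epsilon(\mathbf L^{F_1},\mathrm{IFN}(\alpha,\beta))\le(s+1)\sum_{i\le k}\binom si$ whenever $\epsilon\ge4\kappa^k$. If $\alpha=0$, then $\|\mathbf b_{\widehat{\mathbf y}}\|_2\le2R^{2k}\sqrt r$.*

**Theorem 2 (Regret bound under STSN).** *We have $d_0(\mathbf L^{F_1},\mathrm{STSN}(\sigma))\le2^{s_1}(sK+1)$. If $s_1=0$, the correction (4) gives*

$$\mathrm{regret}^{\mathbf L^{F_1}}_D[\widehat{\mathbf h}]\le\frac2{\min_G\rho_G}\sqrt{2\,\mathrm{regret}^\psi_{\widetilde D}[\widehat{\mathbf f}]}\,.$$

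The corresponding bounds of [20] contain $\|(\mathbf C^\top)^{-1}\|_1$, which is a product over the groups. The constant in Theorem 2 depends only on the noisiest group. The case $s_1=0$ includes the Mediamill partition used in [20].

## 6 Lower bounds on the number of outputs

**Exact consistency.** For $\mathcal Y=\{0,1\}^s$, the *degree* of $\mathbf L$ is the largest degree of a difference $\boldsymbol\ell_{\widehat{\mathbf y}}-\boldsymbol\ell_{\widehat{\mathbf y}'}$, viewed as a multilinear polynomial in the true label. Hamming loss has degree one.

**Theorem 3 (Exact consistency).**

*(a) $d_0(\mathbf L^{F_1},\mathrm{IFN}(\alpha,\beta))=2^s-1$.*

*(b) Let $\alpha>0$. If $\mathbf L$ has degree $g$ and $\ell_{\mathbf y,\mathbf y}<\ell_{\mathbf y,\widehat{\mathbf y}}$ for all $\widehat{\mathbf y}\ne\mathbf y$, then*

$$2^g-1\le d_0(\mathbf L,\mathrm{IFN}(\alpha,\beta))\le\sum_{i=1}^g\binom si .$$

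*(c) If $s_1\ge2$, then $d_0(\mathbf L^{F_1},\mathrm{STSN}(\sigma))\ge2^{s_1-1}$.*

Part (a) holds however small $\beta$ is, so exact consistency does not distinguish mild uncertainty about the rates from severe uncertainty. Approximate consistency does.

**Theorem 4 (Approximate consistency).** *There is a constant $c$, depending only on $\kappa$, such that for all integers $k\ge1$ and $s\ge ck$ and all $\epsilon\le\kappa^k/(ck^4)$,*

$$d_\epsilon(\mathbf L^{F_1},\mathrm{IFN}(\alpha,\beta))\ \ge\ \Big(\frac{s/k}{c\,(\ln(s/k))^{c}}\Big)^{k}.$$

The hard distributions contain only nonempty labels with $O(k)$ active tags. The bound therefore holds for sparse labels and does not depend on the convention for $F(\emptyset,\emptyset)$.

**Corollary 5 (The optimal exponent).** *Fix $\alpha\le\beta$, and let $k_\epsilon=\ln(1/\epsilon)/\ln(1/\kappa)$. If $k_\epsilon\to\infty$ and $s/k_\epsilon\to\infty$, then*

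$$\ln d_\epsilon(\mathbf L^{F_1},\mathrm{IFN}(\alpha,\beta))=(1+o(1))\,k_\epsilon\ln(s/k_\epsilon).$$

*For $\alpha>\beta$, the same holds with $\Theta(1)$ in place of $1+o(1)$.*

For example, if all flip rates are at most $0.2$, then regret $1/s$ takes $s^{(1+o(1))\log_7s}$ outputs.

## 7 Conclusion

For the $F_1$-measure, it matters whether the noise rates arrive before or after training. Switches within groups can be corrected afterwards at no cost. Independent flips require $2^s-1$ outputs for exact correction and quasi-polynomially many for approximate correction, with an optimal exponent attained by DFP. The sharp constant for $\alpha>\beta$ remains open, as do approximate lower bounds for families with only symmetric flips or only false positives.

# Appendix

## A Supplement to Section 4

**Lemma 6 (The corrected scores).** *Let $\alpha\le\beta$ and $\mathbf C\in\mathrm{IFN}(\alpha,\beta)$. Every $g_{\widehat{\mathbf y}}$ is a linear combination of the DFP statistics, and $\|\mathbf Cg_{\widehat{\mathbf y}}-F(\cdot,\widehat{\mathbf y})\|_\infty\le2\kappa^k$.*

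*Proof.* **The maps $\varphi_i$ preserve the disc.** Put $w=(1+t)/(1-t)\ge1$ and

$$w_i=\frac{1+z_i}{1-z_i}=\frac{2(\lambda-\alpha_i)}{1-\alpha_i-\beta_i}-1 .$$

Then $B_t(z_i)=(w-w_i)/(w+w_i)$. So $|B_t(z_i)|\le\kappa$ follows if we show $w/R\le w_i\le Rw$. After clearing the denominator, these inequalities are linear in $(\alpha_i,\beta_i)$, so it suffices to check the four corners. Using $2\lambda=2\alpha+(1-\alpha)(w+1)-\beta$ and $\alpha\le\beta$, we find:

| $(\alpha_i,\beta_i)$ | $w_i$ | lies in |
|---|---|---|
| $(\alpha,\beta)$ | $Rw$ | $\{Rw\}$ |
| $(\alpha,0)$ | $w-1+1/R$ | $[w/R,\ w]$ |
| $(0,0)$ | $(1-\alpha)w+\alpha-\beta$ | $[(1-\beta)w,\ w]$ |
| $(0,\beta)$ | $((1-\alpha)w+\alpha)/(1-\beta)$ | $[w,\ w/(1-\beta)]$ |

Since $1/R\le1-\beta$, all four values are in range. Thus $\varphi_i$ is analytic near the closed unit disc and bounded by one on it. Also $\varphi_i(0)=z_i$ and $\varphi_i(\kappa)=t$. In particular, the integrand defining $g_{j,l}$ is bounded and continuous on $[0,1)$.

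**Expansion in the statistics.** Since $1-z_i=(1-\alpha_i-\beta_i)/(\lambda-\alpha_i)$,

$$H_{i,t}(\zeta)=\frac{\lambda-\widetilde y_i}{\lambda-\alpha_i}+(\varphi_i(\zeta)-z_i)\,\bar y_i . \tag{5}$$

The second term vanishes at $\zeta=0$, and $\Lambda_k$ annihilates multiples of $\zeta^k$. Therefore

$$\bar y_j\Lambda_k\Big[\prod_{i\ne j}H_{i,t}\Big]=\sum_{S\ni j,\ |S|\le k}\Lambda_k\Big[\prod_{i\in S\setminus\{j\}}(\varphi_i-z_i)\Big]\prod_{i\in S}\bar y_i\prod_{i\notin S}\frac{\lambda-\widetilde y_i}{\lambda-\alpha_i}. \tag{6}$$

The last product has a constant denominator, and its numerator depends only on $|\widetilde{\mathbf y}\setminus S|$. So each summand is a function of $\widetilde{\mathbf y}\cap S$ and $|\widetilde{\mathbf y}|$. Expanding it multilinearly in the tags of $S$ writes it as a combination of the statistics $a_{(S',m)}$ with $S'\subseteq S$. The expansion of $g_\emptyset$ is the same, with no distinguished tag $j$ and with $|S|<k$.

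**Approximation error.** If $f$ is analytic near the closed disc, then

$$f(\kappa)-\Lambda_k[f]=\kappa^k\sum_{m\ge0}f_m\kappa^{|m-k|}=\frac{\kappa^k}{2\pi}\int_0^{2\pi}f(e^{\mathrm i\theta})\,e^{-\mathrm ik\theta}\sum_{m\in\mathbb Z}\kappa^{|m|}e^{\mathrm im\theta}\,d\theta .$$

The last sum is the Poisson kernel, which is positive and has mean one. So $|f(\kappa)-\Lambda_k[f]|\le\kappa^k$ whenever $|f|\le1$ on the disc.

Given $\mathbf Y=\mathbf y$, the variables $\bar y_i$ are independent with means $y_i$. Hence the expectation of (6) is $y_j\Lambda_k[\prod_{i\in\mathbf y\setminus\{j\}}\varphi_i]$, which is within $\kappa^k$ of $y_j\prod_{i\ne j}t^{y_i}$. By (3), $\mathbf Cg_{j,l}$ is within $2\kappa^k/(l+1)$ of $2y_j/(|\mathbf y|+l)$. Summing over the $l$ predicted tags proves the claim for $\widehat{\mathbf y}\ne\emptyset$. At $t=0$, the same argument shows that $\mathbf Cg_\emptyset$ is within $\kappa^k$ of $\mathbf 1(\mathbf y=\emptyset)$. $\square$

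**Remark (the case $\alpha>\beta$).** Take $\lambda=1/(1-t)$ instead. Then $w_i=(w+\beta_i-\alpha_i)/(1-\alpha_i-\beta_i)$ lies in $[w,R'w]$, where $R'=2/(1-\alpha-\beta)$. So the construction and Lemma 6 remain valid with $\kappa'=(R'-1)/(R'+1)<1$ in place of $\kappa$.

## B Supplement to Section 5

We use the standard plug-in argument of [20, 22], allowing for an approximation error.

**Lemma 7.** *Let $\psi$ be given by (2). Suppose there are vectors $\mathbf b_{\widehat{\mathbf y}}$ and scalars $o_{\widehat{\mathbf y}},o'_{\mathbf y}$ such that*

$$\big|(\mathbf C\mathbf A^\top\mathbf b_{\widehat{\mathbf y}})(\mathbf y)+o_{\widehat{\mathbf y}}+o'_{\mathbf y}-\ell_{\mathbf y,\widehat{\mathbf y}}\big|\le e\quad\text{for all }\mathbf y,\widehat{\mathbf y}.$$

*If $\widehat{\mathbf h}(x)$ minimizes $o_{\widehat{\mathbf y}}+\langle\mathbf b_{\widehat{\mathbf y}},\widehat{\mathbf q}(x)\rangle$, then*

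$$\mathrm{regret}^{\mathbf L}_D[\widehat{\mathbf h}]\le2e+\max_{\widehat{\mathbf y}}\|\mathbf b_{\widehat{\mathbf y}}\|_2\sqrt{2\,\mathrm{regret}^\psi_{\widetilde D}[\widehat{\mathbf f}]}\,.$$

*Proof.* Up to a term common to all predictions, the minimized score is within $e+\|\mathbf b_{\widehat{\mathbf y}}\|_2\|\widehat{\mathbf q}-\widetilde{\mathbf q}\|_2$ of the clean conditional risk. The conditional regret is at most twice the largest such error. The conditional $\psi$-regret is a sum of binary Kullback–Leibler divergences, so it is at least $2\|\widehat{\mathbf q}-\widetilde{\mathbf q}\|_2^2$ by Pinsker's inequality. Average over $x$ and apply Jensen's inequality. $\square$

If the hypothesis holds for every $\mathbf C\in\mathcal C$, then taking a one-point instance space shows that $\psi$ is $2e$-calibrated.

### B.1 Proof of Theorem 1

Lemmas 6 and 7, with $o_{\widehat{\mathbf y}}=1$, $o'_{\mathbf y}=0$ and $e=2\kappa^k$, give the regret bound and the dimension bound.

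Now let $\alpha=0$. The summand of (6) indexed by $S$ vanishes unless $S\subseteq\widetilde{\mathbf y}$. In that case its three factors are bounded as follows.

- The Taylor coefficients of $\varphi_i$ have modulus at most one. So the first factor has modulus at most $(\kappa/(1-\kappa))^{|S|-1}\le R^k$.
- The second factor is $\prod_{i\in S}(1-\beta_i)^{-1}\le R^k$.
- The third factor is $(1-1/\lambda)^{|\widetilde{\mathbf y}|-|S|}$, which has modulus at most one because $\lambda>1/2$.

Thus the coefficient of $a_{(S,m)}$ in $g_{j,l}$ has modulus at most $2R^{2k}/(l+1)$. Likewise, its coefficient in $g_\emptyset$ has modulus at most $R^{2k}$. Hence $\|\mathbf b_{\widehat{\mathbf y}}\|_\infty\le2R^{2k}$. $\square$

### B.2 Proof of Theorem 2

Let $s_1=0$, and write $q_{jm}$ and $\widetilde q_{jm}$ for the clean and noisy statistics. Switching preserves $|\mathbf y|$. So $\widetilde q_0=q_0$, and for $j\in G$,

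$$\widetilde q_{jm}=\rho_Gq_{jm}+\frac{\sigma_G}{|G|-1}\sum_{i\in G}q_{im},\qquad\sum_{i\in G}\widetilde q_{im}=\sum_{i\in G}q_{im}. \tag{7}$$

The inverse of this map is (4). It is symmetric, with eigenvalues $1$ and $1/\rho_G$. The noiseless decoding vector of a prediction of size $l\ge1$ has entries $-2\widehat y_j/(m+l)$, so its squared norm is at most $l\sum_{m\ge1}4/(m+l)^2\le4$. For the empty prediction the norm is one. Lemma 7 with $e=0$ gives the regret bound.

For general $s_1$, the noise acts independently on $U$ and on its complement. By (7), $\mathbf C$ maps the span of the product statistics into itself. Since $\mathbf C$ is invertible, it maps this span onto itself. The span contains every loss column: once $\mathbf y\cap U$ and $|\mathbf y\setminus U|$ are fixed, $F$ is affine in the remaining tags, and $\mathbf 1(|\mathbf y\setminus U|=m)=\frac1m\sum_ja_{jm,\mathbf y\setminus U}$ for $m\ge1$. So we can solve $\mathbf C\mathbf A^\top\mathbf b_{\widehat{\mathbf y}}=\boldsymbol\ell_{\widehat{\mathbf y}}$ and decode as in Lemma 7. $\square$

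## C Supplement to Section 6

The next lemma adapts the subgradient argument of [16]. What we need from it is that $\mathbf W$ depends only on the noisy distribution.

**Lemma 8 (Directions a surrogate overlooks).** *Let $\psi$ have $d$ outputs and be $\epsilon$-calibrated for $(\mathbf L,\mathcal C)$. For every distribution $q$ there is $\mathbf W\in\mathbb R^{d\times|\mathcal Y|}$ with the following property. Suppose $\mathbf C\in\mathcal C$, the distribution $p$ satisfies $\mathbf C^\top p=q$, and $\mu$ has mass zero, $|\mu|\le p/2$ and $\mathbf W\mathbf C^\top\mu=0$. Then some prediction has regret at most $\epsilon$ under both $p+\mu$ and $p-\mu$.*

*Proof.* Work on the support of $q$. For $t=1,2,\dots$, let $\mathbf u_t$ minimize $\Psi_q(\mathbf u)+\|\mathbf u\|^2/t$. The subdifferential of a sum of finite convex functions is the sum of their subdifferentials [8]. So there is a matrix $\mathbf W_t$, whose columns are subgradients of the functions $\psi(\mathbf y,\cdot)$ at $\mathbf u_t$, with $\mathbf W_tq+2\mathbf u_t/t=0$. Along a subsequence, the orthogonal projections onto $\ker\mathbf W_t$ converge to the projection onto a subspace of codimension at most $d$. Write this subspace as $\ker\mathbf W$.

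Let $\mathbf Wh=0$ and $|h|\le q/2$, and let $h_t$ be the projection of $h$ onto $\ker\mathbf W_t$. Then $h_t\to h$, so eventually $q+h_t\ge0$. The same subgradients show that $\mathbf u_t$ minimizes $\Psi_{q+h_t}(\mathbf u)+\|\mathbf u\|^2/t$. Also $0\le\psi(\mathbf y,\mathbf u_t)\le\Psi_q(\mathbf 0)/q_{\mathbf y}$. Hence, for every $\mathbf u$,

$$\limsup_t\Psi_{q+h}(\mathbf u_t)=\limsup_t\Psi_{q+h_t}(\mathbf u_t)\le\Psi_{q+h}(\mathbf u).$$

So $(\mathbf u_t)$ is a minimizing sequence for $\Psi_{q+h}$. Apply this to $h=\pm\mathbf C^\top\mu$, and take any value that $\mathrm{pred}_{\mathbf C}(\mathbf u_t)$ assumes infinitely often. $\square$

### C.1 Proof of Theorem 3

Consider labels contained in a set of $n$ tags, numbered $1,\dots,n$, all of whose subsets are labels. Fix $\boldsymbol\pi\in[0,1]^n$. Let $\mathbf C_{\boldsymbol\rho}$ independently keep tag $i$ with probability $\rho_i$ and otherwise redraw it from $\mathrm{Bernoulli}(\pi_i)$. The functions $\phi_S=\prod_{i\in S}(y_i-\pi_i)$ form an eigenbasis of $\mathbf C_{\boldsymbol\rho}$, with eigenvalues $\prod_{i\in S}\rho_i$. The coefficient of $\phi_S$ in a multilinear function $f$ is $f_S=\partial_Sf(\boldsymbol\pi)$.

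**Lemma 9.** *Suppose that for some $\rho_0\in(0,1)$ and all $\boldsymbol\rho\in(\rho_0,1)^n$, some member of $\mathcal C$ acts on these labels as $\mathbf C_{\boldsymbol\rho}$. Suppose exactly two predictions are optimal under some distribution with support $\{0,1\}^n$. Let $f$ be the difference of their loss columns, and let $\mathcal K=\{S:f_S\ne0\}$. If $\emptyset,\{1\}\in\mathcal K$, then $d_0(\mathbf L,\mathcal C)\ge|\mathcal K|-1$.*

*Proof.* The moments $m_S(h)=\langle h,\phi_S\rangle$ are linear coordinates on signed measures on $\{0,1\}^n$. With $z_i=1/\rho_i$ and $\mathbf z'=(z_2,\dots,z_n)$, write

$$P_h(\mathbf z):=\big\langle(\mathbf C_{\boldsymbol\rho}^\top)^{-1}h,f\big\rangle=\sum_{S\in\mathcal K}f_S\,m_S(h)\prod_{i\in S}z_i=P^0_h(\mathbf z')+z_1P^1_h(\mathbf z').$$

For $q$ of mass one, call $(q,\mathbf z)$ *admissible* if $\boldsymbol\rho\in(\rho_0,1)^n$, the vector $(\mathbf C_{\boldsymbol\rho}^\top)^{-1}q$ is strictly positive, and under it both chosen predictions beat all others. Admissibility is an open condition. By hypothesis, some admissible pair has $P_q(\mathbf z)=0$.

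We first make $q$ generic. In the coordinates $(m_S(q))_{S\ne\emptyset}$, the hyperplane $P_q(\mathbf z)=0$ misses the origin, while the hyperplane $P^1_q(\mathbf z')=0$ contains it. Moving slightly within the first, we may assume $P^1_q(\mathbf z')\ne0$. After any further small change of $q$ or $\mathbf z'$, setting $z_1=-P^0_q/P^1_q$ restores the tie. So we may assume that all $m_S(q)\ne0$.

We may also assume that $P^0_q$ and $P^1_q$ are coprime. Indeed, changing $m_{\{1\}}(q)$ adds a constant to $P^1_q$ and fixes $P^0_q\neq0$, and each irreducible factor of $P^0_q$ divides $P^1_q$ for at most one value of this constant.

Take a $0$-calibrated surrogate with $d$ outputs, and let $\mathbf W$ be its matrix at $q$. Let $h$ have mass zero and $\mathbf Wh=0$. At any admissible zero $\mathbf z$ of $P_q$, apply Lemma 8 with $p=(\mathbf C_{\boldsymbol\rho}^\top)^{-1}q$ and with $\mu$ a small multiple of $(\mathbf C_{\boldsymbol\rho}^\top)^{-1}h$. If $P_h(\mathbf z)\ne0$, then $p+\mu$ and $p-\mu$ have different unique optimal predictions, a contradiction. So $P_h(\mathbf z)=0$.

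It follows that $P^0_hP^1_q=P^0_qP^1_h$ on an open set of $\mathbf z'$, and hence identically. By coprimality, $P_h=QP_q$ for a polynomial $Q$. Each variable that can occur in $P_h$ already has degree one in $P_q$, so $Q$ is constant. Comparing constant terms gives $0=Qf_\emptyset$. Thus $m_S(h)=0$ for all $S\in\mathcal K$. Counting dimensions gives $2^n-1-d\le2^n-|\mathcal K|$. $\square$

**Parts (a) and (c).** Under $\frac12(\delta_\emptyset+\delta_{\{1\}})$, the only optimal predictions are $\emptyset$ and $\{1\}$. We can add a small mass to every other label in $\{0,1\}^n$ and adjust the two large masses to keep the tie. By (3), the difference of the two columns is

$$f(\mathbf y)=\prod_i(1-y_i)-\int_0^12t\,y_1\prod_{i\ne1}\big(1-(1-t)y_i\big)\,dt .$$

For $S\ni1$ and $\boldsymbol\pi\in[0,1)^n$,

$$(-1)^{|S|}f_S=\prod_{i\notin S}(1-\pi_i)+\int_0^12t(1-t)^{|S|-1}\prod_{i\notin S}\big(1-(1-t)\pi_i\big)\,dt>0 .$$

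For (a), take $n=s$, $\boldsymbol\pi=\mathbf 0$ and $\rho_0=1-\beta$. Then also $f_S=(-1)^{|S|}$ for $S\not\ni1$, so $|\mathcal K|=2^s$. The upper bound is Lemma 7 applied to the $2^s-1$ nonconstant monomials.

For (c), take the $n=s_1$ singleton tags, all $\pi_i=1/2$ and $\rho_0=1-2\sigma$. The other groups stay empty under the noise. Here $f_\emptyset=2^{-n}\big(1-\int_0^12t(1+t)^{n-1}dt\big)<0$, so $|\mathcal K|\ge2^{n-1}+1$.

**Part (b).** Each matrix in $\mathrm{IFN}(\alpha,\beta)$ maps the polynomials of degree at most $g$ bijectively to themselves. Lemma 7, with the monomials of degrees $1,\dots,g$ and $o'_{\mathbf y}=\ell_{\mathbf y,\emptyset}$, gives the upper bound.

Each prediction is uniquely optimal at its own point mass, so no three loss columns are collinear. Three-way ties therefore lie in finitely many subspaces of codimension two. Choose two predictions whose difference has degree $g$, and join strictly positive distributions near their point masses by a generic segment. Along it, the optimum changes only at two-way ties. The differences at these ties telescope, so one of them, say $f$, has degree $g$.

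Let $T$ index a monomial of degree $g\ge1$ in $f$, and number the tags so that $1\in T$. For each $S\subseteq T$, the polynomial $\partial_Sf$ is nonzero. So for generic $\boldsymbol\pi$, the family $\mathcal K$ contains all subsets of $T$. Apply Lemma 9 with $\rho_0=1-\min(\alpha,\beta)$. $\square$

### C.2 Proof of Theorem 4

We need two tools. The first is Bonami's hypercontractive inequality [13, Theorem 9.21]: if $X$ is a polynomial of degree at most $n$ in independent uniform signs and $b\ge2$, then $\|X\|_b\le(b-1)^{n/2}\|X\|_2$. The second is a block version of the reweighting of [2].

**Lemma 10 (Reweighting).** *Let a finite set $\mathcal I$ be partitioned into $N$ classes, with $v(a)$ the class of $a$, and let $\mathbf w_a\in\mathbb R^d$ for $a\in\mathcal I$. There are weights $\lambda_v\in[0,1]$ with $\sum_v\lambda_v\ge N/2$, and a matrix $\mathbf P\in\mathbb R^{\mathcal I\times\mathcal I}$ whose rows have squared norm at most $2d/N$, such that*

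$$\sum_a\lambda_{v(a)}\,(\mathbf g-\mathbf P\mathbf g)_a\,\mathbf w_a=0\qquad\text{for all }\mathbf g\in\mathbb R^{\mathcal I}.$$

*Proof.* The case $d=0$ is trivial. Let $\Sigma_v=\sum_{a:v(a)=v}\mathbf w_a\mathbf w_a^\top$. For $\varrho>0$ and $\mathbf x\in(0,\infty)^N$, let $\Sigma=\varrho\mathbf I+\sum_vx_v\Sigma_v$. The function

$$\ln\det\Sigma+\frac{2d}N\sum_v(x_v-\ln x_v)$$

attains its minimum, since the first term is bounded below and the second has compact sublevel sets. At a minimizer,

$$x_v\operatorname{tr}(\Sigma^{-1}\Sigma_v)=\frac{2d}N(1-x_v).$$

The left sides are nonnegative and sum to at most $d$. Hence $x_v\le1$ and $\sum_vx_v\ge N/2$.

Put $\lambda_v=\sqrt{x_v}\ge x_v$. Let $\mathbf V$ have columns $\lambda_{v(a)}\mathbf w_a$, and set $\mathbf P=\mathbf V^\top\Sigma^{-1}\mathbf V$. Since $\Sigma=\varrho\mathbf I+\mathbf V\mathbf V^\top$, we have $0\preceq\mathbf P\preceq\mathbf I$. So $(\mathbf P^2)_{aa}\le P_{aa}\le2d/N$. Finally, $\mathbf V(\mathbf I-\mathbf P)=\varrho\Sigma^{-1}\mathbf V$ has operator norm at most $\sqrt\varrho/2$. Let $\varrho\to0$ along a sequence for which the weights and $\mathbf P$ converge. $\square$

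**Proof of Theorem 4.** Let $\psi$ be $\epsilon$-calibrated with $d$ outputs.

**Step 1: a polynomial with a zero of order $k$ at $\kappa$.** Choose an integer $c_0\ge2$ with $\kappa^{(c_0-1)/2}\le(1-\sqrt\kappa)/2$, and put $n=c_0k$. Let

$$\Phi(\zeta)=(\kappa-\zeta)^k\sum_{j=0}^{n-k}\binom{k+j-1}{j}(\kappa\zeta)^j .$$

The sum is a truncation of $(1-\kappa\zeta)^{-k}$. On the unit circle, the omitted tail has modulus at most $\kappa^{(n-k)/2}(1-\sqrt\kappa)^{-k}\le2^{-k}$. So $|\Phi|\le|B_\kappa|^k+1=2$ there. By Parseval and Cauchy–Schwarz, the coefficients of $\Phi$ satisfy $Z:=\sum_m|\Phi_m|\le2\sqrt{n+1}$.

For $I\subseteq[n]$, let $\gamma_I=\Phi_{|I|}/\big(Z\binom n{|I|}\big)$, so that $\sum_I|\gamma_I|=1$. Define $e_J$ by

$$\sum_I\gamma_I\prod_{i\in I}\zeta_i=\sum_Je_J\prod_{i\in J}(\zeta_i-\kappa). \tag{8}$$

Then $e_J=\sum_{I\supseteq J}\gamma_I\kappa^{|I\setminus J|}$ depends only on $|J|$, and $|e_J|\le1$. With all $\zeta_i=\zeta$, the left side of (8) is $\Phi(\zeta)/Z$. Hence $e_J=0$ for $|J|<k$.

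Since $\Phi(\kappa t)\ge\kappa^k(1-t)^k$ on $[0,1]$,

$$1\ge\Gamma:=\sum_I\gamma_I\frac{2\kappa^{|I|}}{|I|+3}=\frac2Z\int_0^1t^2\Phi(\kappa t)\,dt\ge\frac{2\kappa^k}{\sqrt{n+1}\,(k+1)(k+2)(k+3)}. \tag{9}$$

**Step 2: the noise matrices.** Assume $s\ge8n$, and let $M=\lfloor(s-2)/(2n)\rfloor\ge s/(4n)$. We use tags $1$ and $2$, together with $nM$ pairs of tags $(i,j,\pm)$ for $i\in[n]$ and $j\in[M]$.

For $\tau\in\{\pm1\}^{n\times M}$, the noise $\mathbf C_\tau$ has two stages. First it deletes each tag $(i,j,\tau_{ij})$ independently with probability $1-1/R$. Then it turns on each inactive tag independently with probability $\alpha$. All false-positive rates equal $\alpha$, and the false-negative rates are $0$ or $(1-1/R)(1-\alpha)=\beta$. So $\mathbf C_\tau\in\mathrm{IFN}(\alpha,\beta)$. The second stage does not depend on $\tau$.

On the pair $(i,j)$, let $\delta_0,\delta_+,\delta_-$ be the point masses with no active tag, only $+$ active, and only $-$ active. Define

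$$\xi_{ij}=\frac{R\,\delta_{\tau_{ij}}-\delta_{-\tau_{ij}}}{R+1}.$$

This has mass $\kappa$, and $|\xi_{ij}|$ is a probability distribution. The deletion stage maps

$$\xi_{ij}-\kappa\delta_0\ \mapsto\ \tau_{ij}\,\frac{\delta_+-\delta_-}{R+1},\qquad|\xi_{ij}|\ \mapsto\ \kappa\delta_0+\frac{\delta_++\delta_-}{R+1}. \tag{10}$$

Choose a maximal set $\mathcal V\subseteq[M]^n$ in which any two words agree in fewer than $k$ positions. Each word excludes at most $\binom nkM^{n-k}$ words, so $N:=|\mathcal V|\ge M^k/2^n$.

For $v\in\mathcal V$ and $I\subseteq[n]$, let $\xi_{v,I}$ be the product measure that has factor $\xi_{i,v_i}$ on the pair $(i,v_i)$ for each $i\in I$, has tag $2$ active, and has all other tags inactive. Define $\omega_{v,I}$ in the same way, with factors $\xi_{i,v_i}-\kappa\delta_0$. Expanding the products and using (8),

$$\omega_{v,J}=\sum_{I\subseteq J}(-\kappa)^{|J\setminus I|}\xi_{v,I},\qquad\sum_{|J|\ge k}e_J\,\omega_{v,J}=\sum_I\gamma_I\,\xi_{v,I}. \tag{11}$$

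By (10), $\mathbf C_\tau^\top|\xi_{v,I}|$ does not depend on $\tau$, and

$$\mathbf C_\tau^\top\omega_{v,J}=\chi_{v,J}(\tau)\,\nu_{v,J},\qquad\chi_{v,J}(\tau)=\prod_{i\in J}\tau_{i,v_i},$$

where $\nu_{v,J}$ does not depend on $\tau$. Let $\mathcal I=\{(v,J):v\in\mathcal V,\ |J|\ge k\}$. By the choice of $\mathcal V$, the monomials $\chi_a$ for $a\in\mathcal I$ are distinct. They are therefore orthonormal under uniform $\tau$.

**Step 3: one noisy distribution for all $\tau$.** Let $f=F(\cdot,\{1,2\})-F(\cdot,\{1\})$. Then $f(\{1\})=-1/3$ and $f(\{2\})=2/3$. On the support of $\xi_{v,I}$, we have $f=2/(|I|+3)$. Define the distribution

$$\bar p_\tau=\frac1{2N}\sum_{v,I}\big(|\gamma_I|+2^{-n}\big)\,|\xi_{v,I}| .$$

The number $\theta=\langle\bar p_\tau,f\rangle\in[0,2/3]$ does not depend on $\tau$. Put

$$p_\tau=\frac1{20}\bar p_\tau+\Big(\frac{19}{30}+\frac\theta{20}\Big)\delta_{\{1\}}+\Big(\frac{19}{60}-\frac\theta{20}\Big)\delta_{\{2\}} .$$

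Then $\langle p_\tau,f\rangle=0$, and $q=\mathbf C_\tau^\top p_\tau$ is the same for every $\tau$. Let $\mathbf W$ be the matrix of Lemma 8 at $q$.

**Step 4: choosing $\tau$.** Apply Lemma 10 to $\mathbf w_a=\mathbf W\nu_a$, with classes indexed by $v\in\mathcal V$. The resulting weights and matrix $\mathbf P$ do not depend on $\tau$. Let $g_{v,J}(\tau)=e_J\chi_{v,J}(\tau)$. Each $(\mathbf P\mathbf g)_a$ is a polynomial of degree at most $n$ in $\tau$. By orthonormality and $|e_J|\le1$, its second moment is at most $2d/N$.

Take $b=2+\log_2M$. Since $|\mathcal I|\le(2M)^n\le2^{nb}$, hypercontractivity gives

$$\mathbf E_\tau\|\mathbf P\mathbf g\|_\infty\le\Big(\sum_a\mathbf E_\tau|(\mathbf P\mathbf g)_a|^b\Big)^{1/b}\le2^n(1+\log_2M)^{n/2}\sqrt{2d/N}=:E .$$

Fix $\tau$ with $\|\mathbf P\mathbf g(\tau)\|_\infty\le E$.

**Step 5: a direction that the surrogate overlooks.** Suppose $E\le4^{-n}\Gamma/2$. Define

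$$h=\frac1N\sum_{(v,J)\in\mathcal I}\lambda_v\,\chi_{v,J}(\tau)\,(\mathbf g-\mathbf P\mathbf g)_{v,J}\;\omega_{v,J}.$$

Each $\omega_{v,J}$ in the sum has mass zero, so $h$ does too. Lemma 10 gives $\mathbf W\mathbf C_\tau^\top h=0$. By (11),

$$h=\frac1N\sum_{v,I}\lambda_v(\gamma_I+r_{v,I})\,\xi_{v,I},\qquad\text{where }|r_{v,I}|\le2^nE\le2^{-n}\Gamma/2 .$$

Hence $|h|\le2\bar p_\tau$. Since $\langle\xi_{v,I},f\rangle=2\kappa^{|I|}/(|I|+3)\in[0,1]$, we also have

$$\langle h,f\rangle\ge\frac1N\sum_v\lambda_v\Big(\Gamma-\frac\Gamma2\Big)\ge\frac\Gamma4 .$$

Let $\mu=h/80$, so that $|\mu|\le\bar p_\tau/40\le p_\tau/2$. By Lemma 8, some prediction has regret at most $\epsilon$ under both $p_\tau+\mu$ and $p_\tau-\mu$. We examine the possibilities.

- The prediction $\{1\}$ has regret at least $\Gamma/320$ under $p_\tau+\mu$.
- The prediction $\{1,2\}$ has regret at least $\Gamma/320$ under $p_\tau-\mu$.
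- Both distributions are within total variation distance $1/20$ of $\frac23\delta_{\{1\}}+\frac13\delta_{\{2\}}$. Under the latter, $\{1\}$ and $\{1,2\}$ score $2/3$, and every other prediction scores at most $1/2$. So every other prediction has regret at least $1/6-1/10>\Gamma/320$.

Therefore $\epsilon\ge\Gamma/320$.

**Step 6: conclusion.** If $\epsilon<\Gamma/320$, we must have $E>4^{-n}\Gamma/2$. Rearranging and using $N\ge M^k/2^n$,

$$d>\frac{\Gamma^2M^k}{8\,\big(128(1+\log_2M)\big)^{c_0k}} .$$

By (9), $\Gamma\ge\kappa^k/(12\sqrt{2c_0}\,k^4)$. Also $s/(4c_0k)\le M\le s/k$. The theorem follows for a sufficiently large $c=c(\kappa)$. $\square$

### C.3 Proof of Corollary 5

For the upper bound, apply Theorem 1 with $k=\lceil\ln(4/\epsilon)/\ln(1/\kappa)\rceil=k_\epsilon+O(1)$. This gives

$$\ln d_\epsilon\le\ln(s+1)+k\ln(es/k).$$

Since $\ln s=\ln k+\ln(s/k)=o(k\ln(s/k))$, the right side is $(1+o(1))k_\epsilon\ln(s/k_\epsilon)$.

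For the lower bound, take $k=\lfloor k_\epsilon-\ln(ck_\epsilon^4)/\ln(1/\kappa)\rfloor=(1-o(1))k_\epsilon$. Then $\kappa^k\ge\epsilon ck^4$, and Theorem 4 gives

$$\ln d_\epsilon\ge k\big(\ln(s/k)-c\ln\ln(s/k)-\ln c\big)=(1-o(1))\,k_\epsilon\ln(s/k_\epsilon).$$

The lower bound does not use $\alpha\le\beta$. For $\alpha>\beta$, the upper bound holds with $\kappa'$ from the remark in Appendix A. $\square$

## D Limitations

Our lower bounds count the outputs of a single convex surrogate. They do not apply to a learner that retrains or that receives the rates as an input to the model. They are worst-case statements, and the constant in Theorem 4 is large. DFP has the optimal exponent for the number of outputs, but we make no such claim for sample size. When $\alpha>0$, the transfer constant in Theorem 1 can grow exponentially with $s$, as can the constants in [20]. We have not evaluated the algorithms experimentally.
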